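# How Far Does the Width Collapse? Sharp Bounds for Noisy SGD in Multivariate ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Jacobs and Montúfar proved that an infinitely wide two-layer ReLU network, trained by noisy SGD with weight decay on $M$ points in $\mathbb R^d$, retains $O(M^d)$ distinct neurons. They asked whether their bound is tight. A large improvement seems plausible, because some optimal network always has at most $M$ neurons. We determine the largest effective width up to a factor $C^d$, with $C$ an absolute constant. It is $(M/d)^d$ over all data sets and, for $M\gtrsim d^2$, it is $(M/d^2)^d$ over generic data sets. Thus in every fixed dimension noisy SGD learns $\Theta(M^d)$ neurons on an open set of data. The excess need not consist of near-duplicates: $M$ training points can produce $M^{d-\varepsilon}$ equally weighted, evenly spread neurons. In all our examples the vanishing-noise limit exists, and it is the optimal network that maximizes the sum of the cube roots of its neuron weights. The noise therefore selects a widest solution.

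## 1. Introduction

A network with far more neurons than training points can end training with only a few distinct ones. Liang et al. (2026) established this *effective width collapse* for noisy stochastic gradient descent (SGD) with weight decay in the mean-field regime. As the noise vanishes, the input weights align along at most $2\mathcal P-1$ directions, where $\mathcal P$ counts the linear dichotomies of the training inputs.

How much this explains depends on whether the bound has the right size. For $M$ inputs in general position in $\mathbb R^d$, it has order $M^d$. On the other hand, the regularized risk always has a minimizer with at most $M$ neurons. Moreover, every learned neuron imposes one equation on the $M$ residuals, so a parameter count suggests a width of at most $M$ on generic data. Liang et al. leave tightness open and report experiments suggesting that the bound can be improved. We therefore ask:

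*How many neurons can noisy SGD keep, and does the answer change when degenerate data sets are excluded?*

**Main Contributions.**

- In Theorem 4, we construct data sets with effective width at least $(cM/d)^d$. This matches the dichotomy bound up to a factor $C^d$.
- In Theorem 5, we show that the sharp bound for generic data is $(M/d^2)^d$, again up to a factor $C^d$. Genericity saves a factor of about $d!$, but it does not lower the exponent of $M$.
- In Theorem 6, we obtain $M^{d-\varepsilon}$ neurons with equal weights and with the largest possible order of separation.
- In Theorem 7, we identify the vanishing-noise limit under a regularity condition that our examples satisfy. This turns our lower bounds into statements about the training algorithm.

**Organization.** Section 2 reviews related work and Section 3 fixes the setting. We state the results in Section 4, discuss them in Section 5, and give the main proofs in Section 6. The appendices contain the remaining proofs.

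## 2. Related Work

**Width Collapse from Training Dynamics.** Mei et al. (2018) proved that mean-field noisy SGD converges to the minimizer of a free energy. For $d=1$, Shevchenko et al. (2022) showed that the low-temperature predictor has $O(M)$ knots. The multivariate theorem of Liang et al. (2026) is our starting point.

**Sparsity of Optimal Solutions.** Weight decay at infinite width is total variation regularization over measures (Bach, 2017). De Dios and Bruna (2020) and Del Grande et al. (2026) bound the support of every minimizer by counting cells of a hyperplane arrangement, which also gives order $M^d$. Mishkin and Pilanci (2023) describe the polytope of minimizers. Boursier and Flammarion (2023) prove uniqueness for univariate interpolation with a free skip connection, and Kim et al. (2025) give examples of non-uniqueness in other settings. We know of no earlier lower bound of order $M^d$ for $d\ge2$, even for degenerate data.

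**Sources of the Techniques.** Our construction is related to Lenz's unit-distance configurations (Erdős, 1960). It also uses the principle that an additive relation places many grid points on a surface (Elekes and Szabó, 2012). The stability argument follows infinitesimal rigidity theory (Asimow and Roth, 1978). Poon and Peyré (2019) used semialgebraic sensitivity analysis for total variation problems. Appendix C uses a quantitative, multivariate form of the density of polynomial loops in a loop group (Pressley and Segal, 1986).

## 3. Preliminaries

We write $D=d+1$, $\tilde x=(x,1)$, $z=(w,b)\in\mathbb R^D$ and $\theta=(a,z)$. A data set $(X,y)$ consists of distinct inputs $x_1,\dots,x_M\in\mathbb R^d$ and labels $y\in\mathbb R^M$. The weight decay $\lambda>0$ is arbitrary and fixed.

### 3.1 The Stationary Measure of Noisy SGD

We use the model of Liang et al. (2026, Sections 3 and 6.2). Its neuron is
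$$\sigma^m(x,\theta)=a^m(x\cdot w^m+b)^m_+.$$
Here $a^m$ and $w^m$ are the projections of $a$ and $w$ onto the ball of radius $m$. The truncated ReLU satisfies $(s)^m_+=s_+$ for $s\le m^2$, and $0\le(s)^m_+\le\min\{s_+,2m^2\}$ for all $s$.

Let $h_\rho=\int\sigma^m(\cdot,\theta)\,d\rho$. In the limits of infinite width, infinite time and zero smoothing, noisy SGD at temperature $\beta^{-1}$ produces the unique minimizer $\rho_{\beta,m}$ of
$$\frac1{2M}\sum_j(h_\rho(x_j)-y_j)^2+\frac\lambda2\int|\theta|^2d\rho+\frac1\beta\int\rho\log\rho. \tag{1}$$
Writing $h_{\beta,m}$ for its predictor, this minimizer satisfies
$$\rho_{\beta,m}\propto\exp\Big(-\frac{\beta\lambda}2\Big[|\theta|^2-2\sum_j\hat r_j\sigma^m(x_j,\theta)\Big]\Big),\qquad \hat r_j=\frac{y_j-h_{\beta,m}(x_j)}{M\lambda}. \tag{2}$$
The *vanishing-noise limit* is $\beta\to\infty$ with $m\ge\beta$. This includes the regime of Liang et al., where $m$ is at least exponential in $\beta$.

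### 3.2 Certificates and Active Directions

For a signed measure $\mu$ on $\mathbb S^d$, let $h_\mu(x)=\int(u\cdot\tilde x)_+\,d\mu(u)$, and consider
$$\min_\mu\ \frac1{2M}\sum_j(h_\mu(x_j)-y_j)^2+\lambda\|\mu\|_{\rm TV}. \tag{3}$$
The residual and the *certificate* of $\mu$ are
$$r_j=\frac{y_j-h_\mu(x_j)}{M\lambda},\qquad g(z)=\sum_jr_j(z\cdot\tilde x_j)_+. \tag{4}$$
By convex duality (see Del Grande et al., 2026, Section 2), $\mu$ is optimal if and only if $|g|\le1$ on $\mathbb S^d$ and $\int g\,d\mu=\|\mu\|_{\rm TV}$. All minimizers have the same residual, namely the projection of $y/(M\lambda)$ onto $\{r:|g|\le1\text{ on }\mathbb S^d\}$. They are supported on the *active set*
$$U=\{u\in\mathbb S^d:|g(u)|=1\}.$$

**Lemma 1.** *If $u\ne u'$ lie in $U$ and $g(u)=g(u')$, then some $j$ with $r_j\ne0$ satisfies $(u\cdot\tilde x_j)(u'\cdot\tilde x_j)<0$.*

*Proof.* Otherwise $2=|g(u)+g(u')|=|g(u+u')|\le|u+u'|<2$. ∎

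Hence $U=\{u_1,\dots,u_K\}$ is finite. Put $\epsilon_k=g(u_k)$. The minimizers are the measures $\sum_k\epsilon_kt_k\delta_{u_k}$ with $t\ge0$ that have the optimal residual. These vectors $t$ form a polytope $\mathcal T$, on which $\sum_kt_k$ is constant. Each vertex of $\mathcal T$ has at most $M$ nonzero coordinates.

**Lemma 2.** *In the vanishing-noise limit, the second moments of $\rho_{\beta,m}$ are bounded. Every sequence of predictors $h_{\beta,m}$ has a subsequence converging pointwise to $h_\mu$ for a minimizer $\mu$ of (3).*

The proof is in Appendix A. By this lemma, $U$ is the limiting cluster set of Liang et al. Its size bounds both the number of learned kink hyperplanes and the number of aligned directions. Their theorem and the formula of Cover (1965) give, for $M\ge d$,
$$|U|\le2\mathcal P-1\le2(eM/d)^d. \tag{5}$$

For lower bounds we use the following strong notion of width.

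**Definition 3.** Noisy SGD has *effective width $K$* on a data set if, in the vanishing-noise limit:

- $\rho_{\beta,m}$ converges in 2-Wasserstein distance to a measure whose $z$-marginal has a union of exactly $K$ rays as its support;
- $h_{\beta,m}$ converges pointwise to a function with exactly $K$ kink hyperplanes.

## 4. Main Results

### 4.1 Tightness of the Dichotomy Bound

In the next two theorems, $c$ and $C$ are positive absolute constants.

**Theorem 4 (Worst-Case Width).** *For all $d\ge1$ and $M\ge Cd$, there is a data set of size $M$ on which noisy SGD has effective width at least $(cM/d)^d$.*

### 4.2 Generic Data

**Theorem 5 (Generic Width).** *Let $d\ge1$ and $M\ge Cd^2$.*

*(i) On a nonempty open set of data sets in $\mathbb R^{Md}\times\mathbb R^M$, noisy SGD has effective width at least $(cM/d^2)^d$.*

*(ii) Outside a closed set of Lebesgue measure zero, every data set satisfies $|U|\le(CM/d^2)^d$.*

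Part (ii) applies to every minimizer of (3), and hence to every accumulation point of noisy SGD.

### 4.3 Well-Separated Features

The neurons constructed for Theorems 4 and 5 lie in a small spherical cap. One might hope that merging nearby neurons would restore a width of order $M$. The next result rules this out.

**Theorem 6 (Evenly Spread Neurons).** *Let $d\ge2$ and $\varepsilon>0$. For all large $M$, there is a data set of size $M$ on which noisy SGD has effective width $K\ge M^{d-\varepsilon}$ and learns*
$$h^*(x)=\frac1K\sum_{k=1}^K(u_k\cdot\tilde x)_+,\qquad u_k\in\mathbb S^d,\qquad \min_{k\ne l}|u_k-u_l|\ge c_{d,\varepsilon}K^{-1/d}.$$

No $K$ points of $\mathbb S^d$ have a larger order of separation.

### 4.4 The Solution Selected by the Noise

**Theorem 7 (Noise Selects a Widest Minimizer).** *Suppose that $U\neq\varnothing$, that $u_k\cdot\tilde x_j\ne0$ for all $k,j$, and that $\mathcal T$ contains a strictly positive vector. Then*
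$$t^*=\arg\max_{t\in\mathcal T}\sum_kt_k^{1/3}$$
*is strictly positive, and $h_{\beta,m}(x)\to\sum_k\epsilon_kt_k^*(u_k\cdot\tilde x)_+$ for every $x$.*

*Moreover, $\rho_{\beta,m}$ converges in 2-Wasserstein distance to a measure on the rays $\{\xi(\epsilon_k,u_k)/\sqrt2:\xi\ge0\}$. Up to a common normalization, its density on the $k$th ray is $e^{-q_k^*\xi^2/2}$, where*
$$1/q_k^*=2(t_k^*)^{2/3}\sum_l(t_l^*)^{1/3}.$$

## 5. Discussion of the Main Results

**The Role of the Noise.** In our examples, weight decay alone makes the width finite. Among the optimal networks, the noise selects one with $\Theta(M^d)$ neurons, although others have at most $M$.

**Generic Non-Uniqueness.** The Lasso has a unique solution for generic designs (Tibshirani, 2013). The analogous statement for (3) fails for every $d\ge2$. On the open set in Theorem 5, the polytope $\mathcal T$ has dimension at least $K-M=\Theta(M^d)$.

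**The Role of the Euclidean Penalty.** The parameter count of Section 1 fails because $|z|^2$ is a sum over coordinates, which makes most of the equations redundant. An arbitrarily small change of the penalty removes the redundancy. This parallels the behavior of unit distances in typical norms (Alon et al., 2025).

**Proposition 8.** *Replace $\|\mu\|_{\rm TV}$ in (3) by $\int e^\omega d|\mu|$. For a residual set of $\omega\in C^\infty(\mathbb S^d)$, every minimizer for every data set is supported on at most $DM$ points.*

*Proof.* A minimizer is supported where $|g|e^{-\omega}$ attains its upper bound $1$. Fix integers $M,R$, and fix $N=DM+1$ disjoint closed balls $B_i$ from a countable base. Let $\mathcal B$ be the set of $\omega$ for which some $(X,r)$ of norm at most $R$ satisfies $\max_{B_i}|g|e^{-\omega}=1$ for all $i$. This set is closed.

Take smooth functions $\psi_i$ equal to $1$ on $B_i$ and to $0$ on the other balls. If $\omega+\sum_is_i\psi_i\in\mathcal B$, then $(e^{s_i})_i$ lies in the image of the map $(X,r)\mapsto(\max_{B_i}|g|e^{-\omega})_i$. This map is locally Lipschitz from $\mathbb R^{N-1}$ to $\mathbb R^N$, so its image is null. Thus $\mathcal B$ is nowhere dense. Every $\omega$ violating the claim lies in one of countably many such sets. ∎

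## 6. Proof of the Main Results

Section 6.1 uses Theorem 7, proved in Appendix A, to reduce the lower bounds to the construction of certificates. Sections 6.2–6.4 prove Theorems 4 and 5. Theorem 6 is proved in Appendix C.

### 6.1 From Certificates to Data Sets

Call a function $g(z)=\sum_jr_j(z\cdot\tilde x_j)_+$ a *regular certificate* if the following hold:

- $-1<g\le1$ on $\mathbb S^d$, and $U=\{u\in\mathbb S^d:g(u)=1\}$ is nonempty;
- each $u\in U$ has positive first coordinate and is orthogonal to no $\tilde x_j$.

Suppose that $g$ is regular and has at most $M$ terms. Merge repeated inputs. Then add inputs with $r_j=0$, avoiding the hyperplanes $\{u\cdot\tilde x=0\}$ for $u\in U$, until there are exactly $M$. Choose weights $t_u>0$ and set
$$y_j=\sum_{u\in U}t_u(u\cdot\tilde x_j)_++M\lambda r_j. \tag{6}$$

**Lemma 9.** *On this data set, noisy SGD has effective width $|U|$. If the $t_u$ are equal, it learns $\sum_ut_u(u\cdot\tilde x)_+$.*

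*Proof.* The measure $\sum_ut_u\delta_u$ has certificate $g$, so it is optimal and Theorem 7 applies. The directions have positive first coordinate, so they define distinct hyperplanes. Each hyperplane carries a kink because $t^*>0$. Finally, equal weights maximize $\sum t_u^{1/3}$ when $\sum t_u$ is fixed. ∎

We use two building blocks. The first is the two-term function
$$g_0(z)=2(z_1+z_D)_+-2(z_1/2+z_D)_+.$$
It lies between $0$ and $z_1$, and it is negative only if $z_D>|z_1|/2$. Hence
$$-\tfrac2{\sqrt5}|z|\le g_0(z)\le(z_1)_+,\qquad g_0(z)=z_1\ \text{ when }z_1\ge2|z_D|. \tag{7}$$

For the second, let $\psi$ be continuous, piecewise affine and compactly supported, with $N$ breakpoints $s_i$. Let $v\in\mathbb R^D$ have nonzero last coordinate. We can write $\psi(s)=\sum_ic_i|s-s_i|$ with $\sum c_i=\sum c_is_i=0$. For either choice of a common sign,
$$|z_1|\,\psi(v\cdot z/z_1)=2\sum_ic_i\big(\pm z\cdot(v-s_ie_1)\big)_+, \tag{8}$$
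where the left side is read as $0$ when $z_1=0$. One choice of sign makes all the vectors $\pm(v-s_ie_1)$ positive multiples of vectors $\tilde x$. So (8) has the form (4), with $N$ terms.

### 6.2 A Lattice of Active Directions: Proof of Theorem 4

Let $n\ge1$, $I=\{-n,\dots,n\}$ and
$$\Lambda=\{k\in I^D:k_1+\dots+k_D=0\}.$$
A sum of $D$ independent uniform variables on $I$ is symmetric and unimodal, and takes at most $D(2n+1)$ values. Therefore $|\Lambda|\ge(2n+1)^d/D$.

Take $\alpha_l>1/(2D)$ with $\sum_l\alpha_l=1$, and a small $\eta>0$. Choose an orthonormal basis $v_1,\dots,v_D$ such that $\sum_l\sqrt{\alpha_l}\,v_l=e_1$ and every $v_l$ has nonzero last coordinate. This only requires a unit vector orthogonal to $(\sqrt{\alpha_l})_l$ with no zero entry. Define
$$s_l(i)=\sqrt{\alpha_l+\eta i},\qquad u(k)=\sum_ls_l(k_l)\,v_l\quad(k\in\Lambda). \tag{9}$$
Every $u(k)$ is a unit vector, and $u$ is a sum of functions of one coordinate of $k$. The level sets of these coordinates are curved. For small $\eta$, however, hyperplanes still separate consecutive levels.

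To see this, define for $z_1\ne0$
$$\zeta_l(z)=\frac{2\sqrt{\alpha_l}}\eta\Big(\frac{v_l\cdot z}{z_1}-\sqrt{\alpha_l}\Big),\qquad\text{so that}\quad\sum_l\zeta_l(z)=0.$$
The first coordinate of $u(k)$ is $\sum_l\sqrt{\alpha_l}\,s_l(k_l)=1+O_d(\eta^2n^2)$. Hence
$$\zeta_l(u(k))=k_l+O_d(\eta n^2).$$
Put $\kappa=1/(4D)$, and take $\eta$ so small that this error is below $\kappa/2$.

Let $\ell_{l,i}$ be the affine function determined by
$$\ell_{l,i}(\zeta_l(z))=(s_l(i)-s_l(0))\,v_l\cdot z/z_1.$$
Let $\delta$ be the maximum of $|\ell_{l,i}(\zeta)|$ over all $l$, all $i\in I$ and $|\zeta-i|\le2\kappa$. Then $0<\delta=O_d(\eta n)$. Put $B=2D\delta$, and define a continuous function $\psi_l$ as follows:

- it equals $B+\ell_{l,i}$ on $[i-\kappa,i+\kappa]$, for each $i\in I$;
- it vanishes at distance at least $2\kappa$ from $I$;
- it is affine on the remaining intervals.

Then $0\le\psi_l\le B+\ell_{l,i}$ on $[i-2\kappa,i+2\kappa]$. Set
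$$g(z)=(1-DB)\,g_0(z)+|z_1|\sum_l\psi_l(\zeta_l(z)). \tag{10}$$
By (8), this function has the form (4), with $4D(2n+1)+2$ terms.

We claim that for small $\eta$ it is regular, with $U=u(\Lambda)$. Let $|z|=1$. By (7), $g(z)\ge-2/\sqrt5$. If $z_1\le0$, then $g(z)\le2DB<1$. If $z_1>0$, then
$$g(z)\le z_1+z_1\sum_l\big(\psi_l(\zeta_l)-B\big).$$
If some $\psi_l(\zeta_l)$ vanishes, the sum is at most $-B+D\delta<0$, and so $g(z)<1$. Otherwise each $\zeta_l$ is within $2\kappa$ of some $k_l\in I$. Then $|\sum_lk_l|\le2\kappa D<1$, so $k\in\Lambda$, and
$$g(z)\le z_1+\sum_l(s_l(k_l)-s_l(0))\,v_l\cdot z=u(k)\cdot z\le1.$$
Equality forces $z=u(k)$.

Conversely, near $u(k)$ each $\zeta_l$ lies strictly inside $[k_l-\kappa,k_l+\kappa]$, and $z_1>2|z_D|$. There no term of $g$ has a kink, and $g(z)=u(k)\cdot z$. This proves the claim.

Take the largest $n$ with $4D(2n+1)+2\le M$. Lemma 9 gives effective width $|\Lambda|\ge(2n+1)^d/D\ge(cM/d)^d$. ∎

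### 6.3 Stability: Proof of Theorem 5(i)

The configuration (9) can satisfy far more equations than it has parameters. We must show that all of them survive a perturbation of the data. Let $\Theta$ be the vector space of maps $p:\Lambda\to\mathbb R^D$ of the form $p(k)=\sum_l\gamma_l(k_l)$.

**Proposition 10 (Rigidity).** *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and a dense set of parameters $(\alpha,\eta)$, the following holds. The map $u$ lies on a smooth submanifold $\mathcal M\subset\Theta$ consisting of $\mathbb S^d$-valued maps, and*
$$T_u\mathcal M=\{p\in\Theta:u(k)\cdot p(k)=0\text{ for all }k\in\Lambda\}. \tag{11}$$

The proof is in Appendix B. Fix such parameters, with $\eta$ small.

Replace each input of (10) by the $D$ vertices of a tiny nondegenerate simplex having that input as barycenter. Divide its coefficient equally among the vertices. Then add inputs near $e_1\in\mathbb R^d$, with coefficient zero, until there are $M$. This is possible if $D(4D(2n+1)+2)\le M$. Call the result $(X^\circ,r^\circ)$.

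For $X$ near $X^\circ$, define
$$(P_Xr)(k)=\sum_jr_j\,\mathbf 1\{u(k)\cdot\tilde x_j>0\}\,\tilde x_j.$$
The indicators do not depend on $X$. As a function of $k$, each is a constant or a threshold in one coordinate. The constant $1$ occurs, and so does every threshold, up to complementation. The vectors $\tilde x_j$ of one simplex share an indicator and form a basis of $\mathbb R^D$. Hence $P_X:\mathbb R^M\to\Theta$ is a linear surjection. Also $P_{X^\circ}r^\circ=u$.

Choose small disjoint neighborhoods of the $u(k)$ whose closures avoid all kinks of the terms of (10). Outside them, (10) is bounded away from $\pm1$ on the sphere. Suppose the simplices are small enough and $(X,r)$ is near $(X^\circ,r^\circ)$. Then the certificate of $(X,r)$ still has modulus less than $1$ outside these neighborhoods, and it equals $(P_Xr)(k)\cdot z$ on the $k$th one. If $P_Xr\in\mathcal M$, it is therefore regular, with the $|\Lambda|$ active directions $(P_Xr)(k)$.

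The pairs with $P_Xr\in\mathcal M$ form a manifold $\mathcal S$ that projects submersively onto $X$. Formula (6) defines a smooth map
$$\Phi:\mathcal S\times(0,\infty)^\Lambda\to\mathbb R^{Md}\times\mathbb R^M,\qquad(X,r,t)\mapsto(X,y).$$
By Lemma 9, every data set in its image has effective width $|\Lambda|$. It remains to show that $\Phi$ is a submersion at $(X^\circ,r^\circ,t)$. It suffices to obtain every variation of $y$ with $X=X^\circ$ fixed.

Let $\phi_k=((u(k)\cdot\tilde x_j)_+)_j\in\mathbb R^M$, and let $\mathcal N$ be the span of these vectors. We have
$$u(k)\cdot(P_X\dot r)(k)=\langle\phi_k,\dot r\rangle.$$
By (11), the admissible variations $\dot r$ thus form exactly $\mathcal N^\perp$. Varying $t$ produces all of $\mathcal N$. Varying $r$ produces $\dot y=H\dot r$, where $H$ is linear and
$$\langle\dot r,H\dot r\rangle=M\lambda|\dot r|^2+\sum_kt_k|(P_X\dot r)(k)|^2.$$
This is positive for $\dot r\ne0$, so $H\dot r\notin\mathcal N$ for nonzero $\dot r\in\mathcal N^\perp$. Therefore $\mathcal N+H\mathcal N^\perp=\mathbb R^M$, and the image of $\Phi$ contains an open set.

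For $M\ge Cd^2$, the largest admissible $n$ is at least $n_0$ and gives $|\Lambda|\ge(cM/d^2)^d$. ∎

### 6.4 The Generic Upper Bound: Proof of Theorem 5(ii)

Section 6.3 spent $D$ inputs on each hyperplane. We now show that this cost cannot be avoided.

**Step 1: a rank constraint.** The residual and the active set depend semialgebraically on $(X,y)$. By cell decomposition (Bochnak et al., 1998), outside a closed null set the following hold:

- any $D$ of the vectors $\tilde x_j$ are linearly independent;
- locally, $r$ and the active directions are $C^1$ functions of $(X,y)$;
- locally, the values $g(u)$ and the signs $\operatorname{sgn}(u\cdot\tilde x_j)$ are constant.

Fix such a data set. For $u\in U$, let $S=\{j:u\cdot\tilde x_j>0\}$ and $F=\{j:u\cdot\tilde x_j=0\}$. On the subspace orthogonal to $\{\tilde x_j:j\in F\}$, the function $|z|-g(u)g(z)$ is smooth near $u$ and has a minimum at $u$. Hence there are numbers $\gamma_j(u)$ such that
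$$g(u)\,u=\sum_j\gamma_j(u)\tilde x_j,\qquad\gamma_j(u)=r_j\ \text{ for }j\in S,\qquad\gamma_j(u)=0\ \text{ for }j\notin S\cup F.$$

Differentiate $g(u)=\sum_{j\in S}r_j\,u\cdot\tilde x_j$ along a variation of $X$. We have $\dot u\cdot u=0$, and $\dot u\cdot\tilde x_j=-u\cdot(\dot x_j,0)$ for $j\in F$. This gives
$$\sum_j\gamma_j(u)\,u\cdot(\dot x_j,0)=-\sum_j\dot r_j(u\cdot\tilde x_j)_+\qquad(u\in U).$$
Also $\gamma_j(u)\,u\cdot\tilde x_j=r_j(u\cdot\tilde x_j)_+$. Since the $\dot x_j$ are arbitrary, we conclude:

$(*)$ *All the functions $\gamma_j\ell$ on $U$, with $j\le M$ and $\ell$ a linear form, lie in the span of the $M$ functions $u\mapsto(u\cdot\tilde x_i)_+$.*

**Step 2: selecting few inputs.** We count $U_+=\{u\in U:g(u)=1\}$; the other sign is identical. Let $f(p)$ be the maximum of $|U_+\cap E|$ over subspaces $E$ of dimension $p$. Then $f$ is nondecreasing and $f(0)=0$.

Fix $E$ of dimension $p\ge1$. For $J\subset\{1,\dots,M\}$, let $\mathcal W_J$ be the span of the restrictions to $U_+\cap E$ of the functions $\gamma_j\ell$ with $j\in J$. Starting from $J=\varnothing$, keep adding an index as long as some index increases $\dim\mathcal W_J$ by more than $p/2$. By $(*)$, the process stops with $|J|\le2M/p$.

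For every $j$, the space
$$L_j=\{\ell\in E^*:\gamma_j\ell\in\mathcal W_J\}$$
now has codimension at most $p/2$. Its common kernel $E_j\subset E$ therefore has dimension at most $\lfloor p/2\rfloor$. Discard the directions lying in some $E_j$. There are at most $Mf(\lfloor p/2\rfloor)$ of them.

Partition the remaining directions into classes according to $(\operatorname{sgn}(u\cdot\tilde x_j))_{j\in J}$. An arrangement of $N$ affine hyperplanes in $\mathbb R^{p-1}$ has at most $\sum_{i<p}2^i\binom Ni$ faces. Use two opposite affine charts of $E$ that together cover our directions. Since $2M/p\ge p-1$, the number of classes is at most $2(22M/p^2)^{p-1}$.

**Step 3: each class has at most $5^D$ elements.** Fix a class $Q$, and let $F\subset J$ index its zero signs. Identify $u\in Q$ with the point $(u,(\gamma_j(u))_{j\in F})$. These points lie in a vector space of dimension $(D-|F|)+|F|=D$. On $Q$, every element of $\mathcal W_J$ is a polynomial of degree at most two in these coordinates.

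We show by induction on dimension that
$$|Q\cap Y|\le5^{\dim Y}\deg Y$$
for every irreducible complex variety $Y$ in the complexified space. This is clear if $|Q\cap Y|\le1$. Otherwise take distinct $u',u''\in Q\cap Y$. By Lemma 1, after relabeling, some $j$ with $r_j\ne0$ satisfies $u'\cdot\tilde x_j>0>u''\cdot\tilde x_j$. Neither point lies in $E_j$, so some $\ell\in L_j$ is nonzero at both.

Let $q$ be a polynomial of degree at most two representing $\gamma_j\ell$ on $Q$. The product
$$q\cdot(q-r_j\ell)\cdot(u\cdot\tilde x_j)$$
has degree at most five. It vanishes on $Q$, since one factor vanishes for each possible sign of $u\cdot\tilde x_j$. The first and third factors are nonzero at $u'$, and the second is nonzero at $u''$. By irreducibility, the product does not vanish identically on $Y$.

By Bézout's inequality (Heintz, 1983), its zero set meets $Y$ in components of dimension $\dim Y-1$ and total degree at most $5\deg Y$. This completes the induction. Taking $Y$ to be the whole space gives $|Q|\le5^D$.

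**Step 4: solving the recursion.** We have proved
$$f(p)\le2\cdot5^D(22M/p^2)^{p-1}+Mf(\lfloor p/2\rfloor).$$
Put $p_i=\lfloor D/2^i\rfloor$ and $A=M/d^2\ge1$. Iterating gives
$$f(D)\le2\cdot5^D\sum_{0\le i\le\log_2D}A^{i+p_i-1}\,d^{2i}\,(22d^2/p_i^2)^{p_i-1}.$$
Here $i+p_i-1\le d$. Also $d^{2i}\le D^{2\log_2D}\le C^d$ and $(D/p_i)^{2p_i}\le e^{2D/e}$. Hence $f(D)\le(CA)^d$, after enlarging $C$. ∎

## 7. Conclusion

The exponent in the dichotomy bound for effective width collapse is optimal in every dimension, even on open sets of data. Genericity improves the bound by a factor $d^{-d}e^{O(d)}$ and no more. In our extremal examples, the noise uses every neuron compatible with optimality.

**Limitations.** The upper and lower bounds differ by a factor $C^d$. The lower bounds use structured data and say nothing about the probability of a large width under a fixed sampling distribution. Theorem 6 asserts neither openness nor a uniform bound on the inputs. All statements about SGD use the order of limits of Liang et al. (2026).

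**Future work.** It remains open whether Theorem 6 holds with $K\ge c_dM^d$. Another question is the largest width for random inputs with arbitrary labels.

## Appendix A. The Vanishing-Noise Limit

In this appendix, constants may depend on the data and on $\lambda$. We write $\rho=\rho_{\beta,m}$.

### A.1 Proof of Lemma 2

Let $L^*$ be the value of (3). Take a minimizer $\sum_kc_k\delta_{u_k}$, of norm $V$. Place mass $|c_k|/V$ at $\sqrt V(\operatorname{sgn}c_k,u_k)$, or all the mass at $0$ if $V=0$. For large $m$, the first two terms of (1) at this measure sum to $L^*$. Convolving with the uniform law on an arbitrarily small fixed ball shows that the minimum of (1) has limit superior at most $L^*$.

Comparison with a standard Gaussian gives $\int\rho\log\rho\ge-\frac12\int|\theta|^2d\rho-C$. Hence the second moments are bounded, and the first two terms of (1) at $\rho$ sum to at most $L^*+o(1)$.

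Put $z^m=(w^m,b)$. Let $\mu_\rho$ be the image of the signed measure $a^m|z^m|\,d\rho$ under $\theta\mapsto z^m/|z^m|$. Then $\|\mu_\rho\|_{\rm TV}\le\frac12\int|\theta|^2d\rho$. Since $|s_+-(s)_+^m|\le s^2/m^2$,
$$|h_{\beta,m}(x)-h_{\mu_\rho}(x)|\le\frac{|\tilde x|^2}m\int|\theta|^2d\rho\to0.$$
The measures $\mu_\rho$ have weak* convergent subsequences. By lower semicontinuity, each limit minimizes (3). ∎

### A.2 Proof of Theorem 7

Let $\hat g$ be the certificate with coefficients $\hat r$ from (2). By Lemma 2, $\hat r\to r$. The function $g$ is linear near $u_k$, so $g(z)=\epsilon_ku_k\cdot z$ there. On the same neighborhood, write
$$\hat g(z)=\epsilon_k(1-\delta_k)\,p_k\cdot z,\qquad|p_k|=1.$$
Then $p_k\to u_k$ and $\delta_k\to0$. Put $q_k=\beta\lambda\delta_k$.

Let $\mathcal C_k$ be the cone of all $\theta$ for which the angle between $z$ and $p_k$ is below a small fixed constant. For large $\beta$ these cones are disjoint, and both linear formulas hold on them. Define $E(\theta)=|\theta|^2-2a\hat g(z)$. Outside the cones, $E\ge c|\theta|^2$. On $\mathcal C_k$,
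$$E=\delta_k\xi^2+(2-\delta_k)\xi'^2+|z^\perp|^2,\qquad\xi,\xi'=\frac{\epsilon_ka\pm p_k\cdot z}{\sqrt2}, \tag{12}$$
where $z^\perp$ is the component of $z$ orthogonal to $p_k$.

Let $E^m$ be the bracket in (2). For large $m$, it equals $E$ on $\{|\theta|\le m\}$. The measure $\nu=(\beta\lambda)^{D/2}e^{-\beta\lambda E^m/2}d\theta$ is a multiple of $\rho$.

**Step 1: the $q_k$ are bounded below.** Let $q=\min_kq_k$. By Lemma 2, we can fix $R\ge1$ with $\rho(|\theta|\le R)\ge1/2$. Integrating out $\xi'$ and $z^\perp$ in (12), and using $E\ge c|\theta|^2$ outside the cones, gives
$$\nu(|\theta|\le R)\le CR\max\{1,e^{-qR^2/2}\}.$$
Fix $R'>R$ and suppose that $q\le R'^{-2}$ along a subsequence. For large $\beta$, the cone attaining the minimum contains the tube
$$R<\xi<R',\qquad|\xi'|,|z^\perp|\le(\beta\lambda)^{-1/2}.$$
This tube lies outside $\{|\theta|\le R\}$ and has $\nu$-mass at least $c(R'-R)\max\{1,e^{-qR^2/2}\}$. For large $R'$, this contradicts the choice of $R$. Thus $q_k\ge c>0$ for all $k$ and all large $\beta$.

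**Step 2: removing the truncation.** Step 1 gives $|\hat g(z)|\le(1-c/\beta)|z|$, so $\beta E\ge c|\theta|^2$. The same bound holds for $E^m$. Indeed, if $|b|\le m^2/2$, the sum in (2) equals $a^m\hat g(w^m,b)$. Otherwise its modulus is at most $Cm^3\le|\theta|^2/4$.

With either $E$ or $E^m$, the region $\{|\theta|>m\}$ therefore contributes $O(e^{-c\beta^2})$ to the mass and second moment of $\nu$. The total mass is at least $c\beta^{-1/2}$, since $E\le C|\theta|^2$. We may thus replace $\rho$ by the probability density proportional to $e^{-\beta\lambda E/2}$, and $\sigma^m$ by the exact ReLU neuron. This changes predictions by $o(1/\beta)$ and does not affect Wasserstein limits.

**Step 3: a variational inequality.** Since $E$ is 2-homogeneous, $\beta\lambda\int E\,d\rho=d+2$. Hence the second moment outside the cones is $O(1/\beta)$. By the symmetry $z^\perp\mapsto-z^\perp$,
$$\int_{\mathcal C_k}\epsilon_kaz\,d\rho=\hat t_kp_k$$
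for a scalar $\hat t_k$. It is positive, because the conditional mean of $a$ given $z$ is $\hat g(z)$. Since $E\ge\delta_k|\theta|^2$ on $\mathcal C_k$, we also have $q_k\hat t_k\le(d+2)/2$.

Let $Y=y-M\lambda r$ and $\hat Y=y-M\lambda\hat r$ be the vectors of fitted values. Then $\langle Y-\hat Y,r-\hat r\rangle\le0$. For every $t\in\mathcal T$,
$$\langle Y,r-\hat r\rangle=\sum_kt_k\big(1-(1-\delta_k)p_k\cdot u_k\big)\ge\sum_kt_k\delta_k.$$
On the other hand, $\hat r\to r$ makes the contribution from outside the cones $o(1/\beta)$, and so
$$\langle\hat Y,r-\hat r\rangle=\sum_k\hat t_k\big(p_k\cdot u_k-1+\delta_k\big)+o(1/\beta)\le\sum_k\hat t_k\delta_k+o(1/\beta).$$
Consequently,
$$\sum_kt_kq_k\le\sum_k\hat t_kq_k+o(1)\qquad(t\in\mathcal T). \tag{13}$$
The right side is bounded. Taking $t$ strictly positive shows that the $q_k$ are bounded above.

**Step 4: the limit.** Pass to a subsequence with $q_k\to q_k^*\in(0,\infty)$. Rescale $\xi'$ and $z^\perp$ in (12) by $\sqrt{\beta\lambda}$. The indicator of $\mathcal C_k$ then tends to $\mathbf 1\{\xi>0\}$ almost everywhere. The transverse Gaussian integrals have the same limit for all $k$, and the $\nu$-mass outside the cones is $O(\beta^{-1/2})$.

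By dominated convergence, $\rho$ converges weakly, together with its second moment, to the measure with densities proportional to $e^{-q_k^*\xi^2/2}$ on the stated rays. In particular,
$$\hat t_k\to t_k^*:=\frac{(q_k^*)^{-3/2}}{2\sum_l(q_l^*)^{-1/2}}>0,$$
and the predictors converge to the network with weights $t^*$. Since $\hat Y\to Y$, we have $t^*\in\mathcal T$.

The vector $q^*$ is a positive multiple of the gradient of $\sum_kt_k^{1/3}$ at $t^*$. By (13), $t^*$ is the unique maximizer of this strictly concave function on $\mathcal T$. Solving the last display for $q^*$ gives the stated formula. The limit is therefore independent of the subsequence. ∎

## Appendix B. Proof of Proposition 10

If $D=2$, then $\Theta$ contains all maps $\Lambda\to\mathbb R^2$, and we take $\mathcal M=(\mathbb S^1)^\Lambda$. Assume from now on that $D\ge3$. We compute the right side of (11) on another branch of the square roots in (9), where they degenerate to signs.

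**Lemma 11.** *For $n\ge n_0$, there is a coloring $\chi:I\to\{\pm1\}$, with at least three points of each color, such that the following holds for all $D\ge3$ and $\epsilon\in\{\pm1\}^D$. Suppose that $\sum_lf_l(k_l)=0$ for all $k\in\Lambda$ with $(\chi(k_l))_l=\epsilon$. Then each $f_l$ is affine on $\chi^{-1}(\epsilon_l)$, the slopes are equal, and the intercepts sum to zero.*

*Proof.* We choose $\chi$ with the following property.

(R) Take at most four distinct maps of the form $s\mapsto c\pm s$ with $c\in\mathbb Z$, and an interval of at least $n/100$ integers that they all send into $I$. Then every prescription of colors for the images is realized by some $s$ in the interval.

For each such choice, we can greedily select $\Omega(n)$ values of $s$ whose images are all distinct. A random coloring thus fails with probability $e^{-\Omega(n)}$. Up to translation of $s$, there are polynomially many choices, so some coloring satisfies (R) for large $n$.

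By (R), consecutive points of one color are at distance at most $n/50$. Each color also occurs in both $[0,n/50]$ and $[-n/50,0]$.

Select three indices, say $1,2,3$. Fix the other coordinates successively, each with the required color, with modulus at most $n/50$, and with sign opposite to the current partial sum. Their sum is then some $-s_0$ with $|s_0|\le n/50$. Write $A_l=\chi^{-1}(\epsilon_l)$. The function $f_1(k_1)+f_2(k_2)+f_3(k_3)$ is constant on the triples in $A_1\times A_2\times A_3$ with sum $s_0$.

Let $J\subset I$ be an interval of $\lfloor n/4\rfloor$ integers. Suppose that $i,i+t,i',i'+t\in A_1\cap J$ with $t\ne0$. Apply (R) on the interval $\{s:|s|\le3n/4,\ |s+i|\le n/2\}$. It gives $s$ such that
$$s,\ s-t\in A_2,\qquad s_0-i-s,\ s_0-i'-s\in A_3.$$
Comparing triples with the same third coordinate yields
$$f_1(i+t)-f_1(i)=f_2(s)-f_2(s-t)=f_1(i'+t)-f_1(i'). \tag{14}$$
So the increments of $f_1$ on $A_1\cap J$ are a function $\varphi(t)$ of the step alone.

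For $2\le t\le n/50$, property (R) gives $i,i+1,i+t\in A_1\cap J$. Hence $\varphi(t)=\varphi(1)+\varphi(t-1)$. It follows that $f_1$ is affine on $A_1\cap J$, and, by overlapping such intervals, on $A_1$.

The same argument applies to every index, and (14) shows that the slopes agree. Evaluating at one of the points of $\Lambda$ just constructed shows that the intercepts sum to zero. ∎

Work in the basis $(v_l)$. For an array $s=(s_l(i))$, define
$$\mathcal K(s)=\Big\{p\in\Theta:\sum_ls_l(k_l)\,p_l(k)=0\text{ for all }k\in\Lambda\Big\}.$$

**Step 1: the array $s_l=\chi$.** Let $p=\sum_l\gamma_l(k_l)$ lie in $\mathcal K(\chi)$. For each $\epsilon\in\{\pm1\}^D$, apply Lemma 11 to $f_l=\epsilon\cdot\gamma_l$. The sign vectors with a prescribed $l$th entry span $\mathbb R^D$, so $\gamma_l$ is affine on each color class. Thus there are vectors $A_l,B_l,A_l',B_l'$ with
$$\gamma_l(i)=A_l+\chi(i)B_l+i\big(A_l'+\chi(i)B_l'\big).$$
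The lemma also says that, for every $\epsilon$,
$$\epsilon\cdot\sum_l(A_l+\epsilon_lB_l)=0,\qquad\epsilon\cdot(A_l'+\epsilon_lB_l')\text{ does not depend on }l.$$

Compare the coefficients of the multilinear monomials in $\epsilon$. The first identity gives $\sum_lA_l=0$. It also shows that the matrix $B$ with columns $B_l$ is the sum of a skew-symmetric matrix and a traceless diagonal matrix.

The second identity shows that the $A_l'$ are equal. A monomial $\epsilon_i\epsilon_l$ with $i\ne l$ is absent from the expression for any third index, so its coefficient vanishes. Hence $B_l'=b\,e_l$ for a common scalar $b$. Therefore
$$p(k)=B\,(\chi(k_l))_l+b\,(k_l\chi(k_l))_l,$$
and $\dim\mathcal K(\chi)\le\binom D2+D$.

**Step 2: the positive square roots.** The space $\mathcal K(s)$ is the kernel of a matrix whose entries are linear in $s$. The bound in Step 1 is witnessed by a minor $\Delta(s)$ with $\Delta(\chi)\ne0$.

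Reduce $\Delta$ modulo the relations $s_l(i)^2=\alpha_l+\eta i$, treating all $\alpha_l$ and $\eta$ as free variables. The result is multilinear in $s$, with coefficients in $\mathbb R[\alpha,\eta]$. It is nonzero, because $\chi$ satisfies the relations at $\alpha_l=1$, $\eta=0$.

The linear forms $\alpha_l+\eta i$ are pairwise non-proportional. The squarefree products of their square roots are therefore linearly independent over $\mathbb R(\alpha,\eta)$. Hence $\Delta$, evaluated at the positive square roots, is a nonzero analytic function on the connected set $\{\min_l\alpha_l>\eta n>0\}$. So $\dim\mathcal K(s)\le\binom D2+D$ on a dense set of parameters. By scaling invariance, this remains true on the slice $\sum_l\alpha_l=1$.

**Step 3: the manifold.** Vary $(\alpha,\eta)$ subject to $\sum_l\alpha_l=1$, and apply a rotation to all the $u(k)$. This gives a family of sphere-valued maps in $\Theta$ with $\binom D2+D$ parameters. Its tangent vectors are
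$$p_l(k)=\sum_{i\ne l}\Omega_{li}\,s_i(k_i)+\frac{\dot\alpha_l+\dot\eta k_l}{2s_l(k_l)},$$
with $\Omega$ skew-symmetric.

If $p=0$, Lemma 11 shows that each $\Omega_{li}s_i$ is affine on a color class. Since $s_i$ is strictly concave, $\Omega=0$. Then $\dot\alpha=0$ and $\dot\eta=0$. So the family is locally a submanifold $\mathcal M$ of dimension $\binom D2+D$. Its tangent space is contained in $\mathcal K(s)$, and Step 2 forces equality. ∎

## Appendix C. Proof of Theorem 6

We replace (9) by a sphere-valued trigonometric polynomial whose lattice lines are almost straight across a cap of fixed size. We choose a large integer $L$, then a small $\delta>0$, then a large $n$. Constants $C$ depend only on $d$ and $L$.

Let $O$ be a $d\times d$ orthogonal matrix whose last column has rationally independent entries. For $z=(z_1,z')$ with $z_1\ne0$, define the chart $\vartheta(z)=Oz'/(\delta z_1)$. Let $\pi(\vartheta)$ be the unit vector with positive first coordinate and chart value $\vartheta$. For $2\pi$-periodic functions on $\mathbb R^d$, we use the submultiplicative norm
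$$\|F\|_L=\sum_{a\in\mathbb Z^d}(1+|a|_1)^L\|\hat F(a)\|.$$

**Lemma 12.** *For every $Q\ge2$, there is a trigonometric polynomial $u:\mathbb R^d\to\mathbb S^d$, with frequencies satisfying $|a|_1\le Q':=CQ^{d+2}$, such that*
$$\|u-e_1\|_L\le C\delta,\qquad|u-\pi|\le C\delta Q^{-L}\ \text{ on }[-1,1]^d.$$

*Proof.* On the cube, write $\pi=e^\Omega e_1$, where $\Omega$ generates the shortest rotation from $e_1$ to $\pi$. Using a cutoff, extend $\Omega$ to a smooth periodic skew-symmetric function with $\|\Omega\|_L\le C\delta$.

Let $J$ and $J'$ generate rotations in two coordinate planes that share exactly one axis. Such a $J'$ exists for every $J$ because $D\ge3$. Then
$$2\cos\phi\;J=e^{\phi J'}Je^{-\phi J'}+e^{-\phi J'}Je^{\phi J'}.$$
Apply this identity to each term of the Fourier series of $\Omega$. We obtain $\Omega=\sum_i\Omega_i$, with $O(1)$ terms per frequency and $\sum_i\|\Omega_i\|_L\le C\|\Omega\|_L$. Each term has the form $c\,e^{\phi J'}Je^{-\phi J'}$ with $\phi=a\cdot\vartheta+\phi_0$. Its exponential $e^{\phi J'}e^{cJ}e^{-\phi J'}$ is an orthogonal-valued trigonometric polynomial of degree at most $2|a|_1$.

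The product $\prod_ie^{\Omega_i}$ converges and agrees with $e^\Omega$ up to $O(\|\Omega\|_L^2)$. Taking a logarithm gives
$$e^\Omega=\Big(\prod_ie^{\Omega_i}\Big)e^{\Omega'},\qquad\|\Omega'\|_L\le C\|\Omega\|_L^2\le\tfrac12\|\Omega\|_L,$$
with $\Omega'$ skew-symmetric. Repeat this step for $\lceil L\log_2Q\rceil$ rounds. Delete the final remainder and all factors with $|a|_1>Q$. Since all factors are orthogonal, this changes the product by at most $C\delta Q^{-L}$ uniformly.

There remain $O(Q^d\log Q)$ factors, each of degree at most $2Q$. The norms of their generators sum to at most $C\delta$. Applying their product to $e_1$ gives $u$. ∎

Take $Q=\lceil n^{1/(L-d-3)}\rceil$ and $\kappa=1/(4Q')$. For $k\in I^d$, put $u_k=u(k/n)$. For large $n$,
$$|\vartheta(u_k)-k/n|_\infty\le CQ^{-L}<\kappa/(2n). \tag{15}$$
Thus these $K=(2n+1)^d$ directions are at mutual distance at least $c\delta/n$.

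**A staircase approximation.** Write
$$u(\vartheta)=e_1+\sum_a\gamma_a(a\cdot\vartheta).$$
From each pair $\pm a$ of nonzero frequencies we keep the one for which $O^\top a$ has positive last coordinate. Each $\gamma_a$ is a vector-valued sinusoid, and we absorb the constant term into one $\gamma_a$ with $|a|_1=1$. Then
$$\sum_a|a|_1\big(\|\gamma_a\|_\infty+\|\gamma_a'\|_\infty\big)\le C\delta.$$

Let $T=\delta^{-3/4}$. Define the step function $\bar\gamma_a(s)$ to be $\gamma_a(i/n)$ when $|ns-i|<1/2$ for an integer $|i|\le n(|a|_1T+1)$, and zero beyond this range. The norms of the jumps of all the $\bar\gamma_a$ sum to at most $C\delta T=C\delta^{1/4}$.

For a jump $v$ of $\bar\gamma_a$ at position $s$, put $\nu=(-s,O^\top a/\delta)$, so that $z\cdot\nu=z_1(a\cdot\vartheta(z)-s)$. For sufficiently small $\tau>0$, the function
$$S(z)=\sum_{\rm jumps}\frac{(z\cdot(\nu+\tau v))_+-(z\cdot\nu)_+}\tau$$
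has the form (4). Each summand is $z\cdot v$ times a number in $[0,1]$. Hence $|S|\le C\delta^{1/4}$ on the sphere.

Suppose that $|z|=1$ and $z_1\ge1/2$. For small $\tau$, we have $S(z)=z\cdot\sum_a\hat\gamma_a$, where $\hat\gamma_a=\bar\gamma_a(a\cdot\vartheta)$ unless $a\cdot\vartheta$ is within $1/(8n)$ of a jump. In that case $\hat\gamma_a$ is a convex combination of the two adjacent values. Therefore:

(a) $|S(z)|\le C\delta$.

(b) If $|\vartheta|_\infty\le T$, then $z_1+S(z)\le z\cdot u(\vartheta)+C\delta/n\le1+1/n$.

(c) If $|\vartheta-k/n|_\infty\le\kappa/n$ with $k\in I^d$, then $|na\cdot\vartheta-a\cdot k|\le1/4$ for all $a$, and so $z_1+S(z)=u_k\cdot z$.

**The certificate.** Put $B=3/n$. Let $\psi$ equal $B$ within distance $\kappa/(2n)$ of $I/n$, vanish beyond distance $\kappa/n$, and be affine in between. Define
$$g(z)=(1-dB)\,g_0(z)+S(z)+|z_1|\sum_{l=1}^d\psi(\vartheta_l(z)).$$
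By (8), this has the form (4).

Let $|z|=1$. Then $g(z)\ge-2/\sqrt5-C\delta^{1/4}>-1$. If $z_1\le1/2$, then $g(z)\le1/2+dB+C\delta^{1/4}<1$. If $z_1\ge1/2$, then
$$g(z)\le z_1+S(z)-z_1\sum_l\big(B-\psi(\vartheta_l)\big),$$
and there are three cases.

- If $|\vartheta|_\infty>T$, then $z_1\le(1+\delta^{1/2})^{-1/2}$. By (a), $g(z)<1$ for small $\delta$.
- If $|\vartheta|_\infty\le T$ and some $\psi(\vartheta_l)$ vanishes, then (b) gives $g(z)\le1+1/n-B/2<1$.
- Otherwise (c) applies for some $k$, and $g(z)\le u_k\cdot z$.

By (15), no term of $g$ has a kink at $u_k$, and $g(z)=u_k\cdot z$ near $u_k$. Hence $g$ is regular, with active set $\{u_k:k\in I^d\}$.

The number of terms is at most $CT(Q')^{d+1}n$. Choose $L$ with $(d+1)(d+2)/(L-d-3)<\varepsilon/d$. For large $n$, there are then at most $n^{1+\varepsilon/d}$ terms. Take $n=\lfloor M^{1/(1+\varepsilon/d)}\rfloor$, so that $K\ge M^{d-\varepsilon}$. Lemma 9 with weights $1/K$ completes the proof. ∎

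## References

N. Alon, M. Bucić and L. Sauermann. Unit and distinct distances in typical norms. *Geometric and Functional Analysis*, 2025.

L. Asimow and B. Roth. The rigidity of graphs. *Transactions of the American Mathematical Society*, 1978.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 2017.

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

E. Boursier and N. Flammarion. Penalising the biases in norm regularisation enforces sparsity. *NeurIPS*, 2023.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.

L. Del Grande, C. Brune and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.

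G. Elekes and E. Szabó. How to find groups? (And how to use them in Erdős geometry?) *Combinatorica*, 2012.

P. Erdős. On sets of distances of $n$ points in Euclidean space. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 1960.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 1983.

S. Kim, A. Mishkin and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*, 2025.

S. Liang, T. Jacobs and G. Montúfar. Implicit bias of SGD in multivariate ReLU networks: Effective width collapse. arXiv:2607.03613, 2026.

S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *Proceedings of the National Academy of Sciences*, 2018.

A. Mishkin and M. Pilanci. Optimal sets and solution paths of ReLU networks. *ICML*, 2023.

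C. Poon and G. Peyré. Degrees of freedom for off-the-grid sparse estimation. arXiv:1911.03577, 2019.

A. Pressley and G. Segal. *Loop Groups*. Oxford University Press, 1986.

A. Shevchenko, V. Kungurtsev and M. Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. *Journal of Machine Learning Research*, 2022.

R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 2013.
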